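\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\pa}{\mathrm{pa}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newtheorem{Problem}{Problem}

\begin{document}
\begin{frontmatter}
\title{Generic Identifiability of Sparse Polynomial Networks from Piecewise-Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether the interaction network of a multistable system is determined by the poles of its piecewise-linear model, which are visible through a single unknown sensor. Each of the $n$ nodes has polynomial dynamics of degree $d$ and is driven by a polynomial of degree at most $r<d/2$ in its regulators. We consider generic systems on strongly connected networks of bounded degree, with $n$ large. We prove that the exact poles of $O(\log n)$ arbitrarily chosen modes determine the directed network and the whole vector field, up to the numbering, scale and origin of the nodes. Uniqueness holds among all $n$-node systems of this form whose networks have no more parameters than the true one. For reciprocal networks, the network is determined for every $n\ge2$.
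\end{abstract}
\end{frontmatter}

\section{Introduction}

This paper studies the reconstruction of interaction networks from piecewise-linear systems (PWLs) with partial observations.

\textbf{Contribution of the paper}
We consider systems
\begin{equation}\label{sys}
\dot x_i=f_i(x)=p_i(x_i)+W_i(x_{\pa(i)}),\quad i=1,\ldots,n,
\end{equation}
where $\pa(i)$ is the set of regulators of node $i$, $\deg p_i=d$, $\deg W_i\le r$ and $2r<d$. The data are the eigenvalues of the Jacobian at $K$ equilibria. The equilibria themselves are unknown, and no eigenvalue is attributed to a node.

Assume that the network is strongly connected, that its degree is at most $\Delta$, and that $f$ is generic on it. We compare $f$ with every system of the form \eqref{sys}, with the same $n,d,r$, whose network has no more parameters. Then $O_d(\Delta^{2r+1}\log n)$ of the $d^n$ equilibria suffice for the following.
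\begin{itemize}
\item The true network has minimal size, and all principal minors of all $K$ Jacobians are determined up to one renumbering of the nodes. If the network is reciprocal, then it is determined (Theorem \ref{th:min}).
\item If $n$ is large in terms of $d$ and $\Delta$, then the directed network and $f$ itself are determined, up to the numbering, scale and origin of the nodes (Theorem \ref{th:uniq}).
\end{itemize}
In particular, one sufficiently rich scalar output trajectory of the PWL is enough, even if the sensor and the switching times are unknown (Corollary \ref{cor}). These results concern exact data. The constants are large, and we do not give an efficient algorithm.

\textbf{Motivation}
\cite{WPP} proposed to study a complex biological system by identifying the PWL whose modes are its linearizations at equilibria. They argued that this suffices for network reconstruction, since the network is the zero pattern of the Jacobians, and they left the reconstruction itself open.

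With partial observations there is a serious obstacle. Each mode is identified only up to its own change of basis, and a change of basis destroys the zero pattern. For an unknown scalar sensor, all that remains of a Jacobian is its characteristic polynomial. Any information on the network must therefore come from relations between the poles of different modes.

We extract this information from the algebraic variety of all pole data which the network can produce. Changing the speed of one node moves the data along a straight line in this variety. We show that these are the only lines through a generic point along which the ratios of the determinants are constant. So the nodes can be read off from the variety.

\textbf{Related work}
The input-output behavior of one linear system does not determine its network \citep{GW}. A few sensors near one equilibrium do reveal a spectrum, and hence some global statistics of the network \citep{MH}. Methods which recover the edges measure or perturb the nodes concerned \citep{KS,Hayden}; see \cite{Angulo} for their limitations. Local identifiability of nonlinear networks is studied in \cite{VH}.

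The closest results come from holomorphic dynamics. \cite{Ram} asked when a planar polynomial vector field is determined by the spectra at its equilibria. He showed that a generic quadratic one has exactly one twin. \cite{GR} treat quadratic maps of the projective plane with an invariant line, and \cite{Hutz} proves generic finiteness for triangular maps. These works use all fixed points and do not recover an unknown network. \cite{GT} prove algebraic independence of multipliers of cycles of period at least four.

We borrow several ideas. Multiplication of a vector field by a constant matrix is used in \cite{Ram}. Combining irreducibility with a computation at a decoupled system follows \cite{GT}. The study of a variety through the lines at a general point is classical, see \cite{HM}. Lemma \ref{lem:up} is a form of the uniform position principle of \cite{Harris}. We know of no earlier result which recovers an unknown network from the poles of finitely many modes alone.

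\textbf{Outline of the paper}
The system class is defined in \S\ref{s:def} and related to PWLs in \S\ref{s:pwl}. Minimality is proved in \S\ref{s:min} and uniqueness in \S\ref{s:uniq}. The consequences for identification are drawn in \S\ref{s:id}.

\textbf{Notation}
Integers $n\ge2$, $r\ge1$ and $d>2r$ are fixed. We work over $\CC$ unless stated otherwise. A property holds \emph{generically} on an irreducible variety if it holds outside a proper algebraic subset. All properties considered below are constructible. Hence they hold generically once they hold on a Zariski dense set, for example on a nonempty Euclidean open set. A generic property of complex systems holds for almost all real ones.

\section{Polynomial networks}\label{s:def}

\begin{Definition}[Network]
A \emph{network} $G$ is a directed graph on $\{1,\ldots,n\}$ without loops, and $\pa(i)$ is the set of nodes with an edge to $i$. Two nodes are \emph{adjacent} if they are joined in either direction. The network has \emph{degree at most $\Delta$} if each node is adjacent to at most $\Delta$ others. It is \emph{reciprocal} if the reverse of each edge is an edge. Its \emph{size} is
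\[ |G|=\sum_{i=1}^n\left[\binom{|\pa(i)|+r}{r}-1\right]. \]
\end{Definition}

\begin{Definition}[System]
A \emph{system on $G$} is a vector field \eqref{sys} in which $p_i$ has degree exactly $d$, and $W_i$ has degree at most $r$ and no constant term. The set of these systems is denoted by $\V_G$.
\end{Definition}

Thus $|G|$ counts the coefficients of the $W_i$, and $\dim\V_G=n(d+1)+|G|$. For $r=1$ the size is the number of edges. The leading forms $x_i^d$ have no common nonzero root, so each system has $d^n$ equilibria counted with multiplicity. Generically they are simple.

\begin{Definition}[Isomorphism]
Systems $f$ and $g$ are \emph{isomorphic} if, after renumbering the nodes of $g$, there are $s_i\ne0$ and $b_i$ such that for all $i$
\[ g_i(s_1x_1+b_1,\ldots,s_nx_n+b_n)=s_if_i(x). \]
\end{Definition}

The substitutions $x_i\mapsto s_ix_i+b_i$ form a connected group $\GG$ which acts on $\V_G$. The coefficients of $x_i^d$ and $x_i^{d-1}$ show that all stabilizers are finite. So all orbits have dimension $2n$.

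\begin{Definition}[Realization]
The \emph{pole data} of $f$ at equilibria $e_1,\ldots,e_K$ is $\chi=(\chi_1,\ldots,\chi_K)$, where
\[ \chi_q(s)=\det(sI_n-Df(e_q)). \]
A system \emph{realizes} $\chi$ if it has this pole data at some of its equilibria. A realization on $G$ is \emph{minimal} if there is none on a network of smaller size.
\end{Definition}

\begin{Problem}
Given the pole data of $f\in\V_G$, is $f$ a minimal realization, and is every minimal realization isomorphic to $f$?
\end{Problem}

\section{Approximation by PWLs}\label{s:pwl}

Let $f$ be a real system with real equilibria $e_1,\ldots,e_K$, and let $h$ be a differentiable output map. Following \cite{WPP}, the \emph{PWL approximation} of $(f,h)$ has the modes
\[ \dot x=A_q(x-e_q),\qquad y=h(e_q)+C_q(x-e_q), \]
where $A_q=Df(e_q)$ and $C_q=Dh(e_q)$. Switching times are arbitrary but do not accumulate. On entering mode $q$, the state is reset to any point of a given neighborhood of $e_q$.

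While mode $q$ is active, $\chi_q(d/dt)\dot y=0$.

\begin{Definition}[Excitation]
An output trajectory $y$ \emph{excites} mode $q$ if, on some interval where this mode is active without reset, no nonzero polynomial in $d/dt$ of degree less than $n$ annihilates $\dot y$.
\end{Definition}

If $A_q$ is invertible with distinct eigenvalues, then a visit to mode $q$ excites it for almost every row vector $C_q$ and almost every initial state.

\begin{Proposition}\label{prop:pwl}
Assume that $y$ excites all $K$ modes. Let $g$ be a real system with $n$ nodes. If $y$ is an output trajectory of a PWL approximation of $(g,h')$ for some $h'$, then $g$ realizes $(\chi_1,\ldots,\chi_K)$.
\end{Proposition}
\begin{pf}
Take an interval on which mode $q$ is excited. On a subinterval, the second PWL stays in one mode without reset. The characteristic polynomial $\chi'$ of that mode annihilates $\dot y$ there, and by analyticity on the whole interval. Since $\deg(\chi'-\chi_q)<n$, we get $\chi'=\chi_q$.
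\end{pf}

\section{Minimality}\label{s:min}

From now on, \emph{$G$ is strongly connected and has degree at most $\Delta$}. Put $N=\binom{\Delta+r}{r}$, $\ell=2r+2$, $\tau=10\Delta N^2$ and
\[ K_0=\min\bigl\{d^n,\ \lceil 2d^\ell\tau(\ell\ln n+d^\ell)\rceil\bigr\}. \]
Note that $K_0=O_d(\Delta^{2r+1}\log n)$.

\begin{Theorem}[Minimality]\label{th:min}
Let $K_0\le K\le d^n$. For generic $f\in\V_G$ and any $K$ distinct equilibria $e_q$ of $f$, the following holds. Assume that $g\in\V_{G'}$, with $|G'|\le|G|$, has the same pole data at equilibria $e'_q$. Then $|G'|=|G|$. Moreover, after one renumbering of the nodes of $g$, the matrices $Df(e_q)$ and $Dg(e'_q)$ have the same principal minors for all $q$. If $G$ is reciprocal, then $G'=G$ in this numbering.
\end{Theorem}

The theorem places no genericity, connectivity or degree assumption on the competing system $g$. Its proof needs three ingredients: irreducibility, a good choice of equilibria of a decoupled system, and the classification of lines.

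\subsection{The variety of pole data}

For any network $G'$, let $X^K_{G'}$ be the variety of tuples $(g,e_1,\ldots,e_K)$, where $g\in\V_{G'}$ and the $e_q$ are distinct simple equilibria. Its projection to $\V_{G'}$ is a local biholomorphism. Let $\Phi:X^K_{G'}\to\CC^{nK}$ assign the pole data, written as a list of coefficients. This map is $\GG$-invariant.

The variety $X^1_{G'}$ is irreducible, because the equilibrium and the non-constant coefficients are free parameters. Every component of $X^K_{G'}$ has dense image in $X^1_{G'}$.

\begin{Lemma}\label{lem:irr}
$X^K_G$ is irreducible for $1\le K\le d^n$. Generically, the polynomials $\chi_q$ are distinct.
\end{Lemma}
\begin{pf}
We use the following theorem of \cite{Est}. Let $A_1,\ldots,A_n\subset\mathbb Z^n$ be finite sets which contain $0$ and together generate $\mathbb Z^n$. Assume that for $0<k<n$ any $k$ of them span a space of dimension greater than $k$. Then the monodromy group of the roots in $(\CC^*)^n$ of the general system with these supports is the full symmetric group.

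The support of $f_i$ contains $0$ and the unit vectors indexed by $i$ and by $\pa(i)$. Every proper nonempty set of nodes has a parent outside it, so the theorem applies. Since $\V_G$ is invariant under translations, generically all equilibria lie in $(\CC^*)^n$. Hence the monodromy is transitive on $K$-tuples, and $X_G^K$ is irreducible.

For $f_i=a_i(x_i^d-1)$ with generic $a_i$, the traces of the Jacobians at the equilibria are distinct. This proves the second claim.
\end{pf}

We denote by $Y$ the Zariski closure of $\Phi(X_G^K)$. It is irreducible.

\subsection{Choice of the equilibria}

Let $\Omega=\{1,\ldots,d\}^n$. Call a function on $\Omega$ \emph{short} if it is a sum of at most $\tau$ functions, each depending on at most $\ell$ coordinates.

\begin{Lemma}\label{lem:S}
For $K_0\le K\le d^n$ there is a set $S\subseteq\Omega$ with $K$ elements on which no nonzero short function vanishes identically.
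\end{Lemma}
\begin{pf}
The case $K=d^n$ is trivial. Expand a nonzero short function in products of one-variable basis functions, where each basis contains $1$. Take a term whose set of variables is maximal. Fixing all other variables does not change the coefficient of this term. So the function is nonzero on a fraction at least $d^{-\ell}$ of $\Omega$.

The short functions form a union of at most $n^{\ell\tau}$ linear spaces of dimension at most $\tau d^\ell$. Fix one of them, and draw uniform independent points of $\Omega$. Let $k$ be the dimension of the subspace which vanishes at the points drawn so far. While $k>0$, each draw lowers $k$ with probability at least $d^{-\ell}$. So each draw multiplies the expectation of $2^k-1$ by at most $1-d^{-\ell}/2$. After $K$ draws, the probability that $k>0$ for some space is at most
\[ n^{\ell\tau}\,2^{\tau d^\ell}\exp(-K/(2d^\ell))<1. \]
Take a successful sample, and add points if it has repetitions.
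\end{pf}

We fix such a set $S$.

\subsection{Expansion at a decoupled system}

Let $\W$ be the linear space of vector fields $v$ with
\[ v_i=\varphi_i(x_i)+w_i(x_{\pa(i)}),\qquad \varphi_i(0)=\varphi_i(1)=0, \]
where $\deg\varphi_i\le d$, $\deg w_i\le r$ and $w_i(0)=0$. Then $\dim\W=\dim\V_G-2n$.

Let $P$ be the irreducible variety of decoupled systems $p=(p_i(x_i))_i$ in which each $p_i$ has $d$ simple numbered roots, the first two being $0$ and $1$. We identify the grid of equilibria of $p$ with $\Omega$. A function on the grid is represented by a unique polynomial of degree less than $d$ in each variable, and its degrees refer to this polynomial. For $f\in\W$ near $p$, we write $\Phi(f)$ for the pole data at the continuations of the equilibria in $S$.

Define the following functions on the grid:
\[
\begin{aligned}
&\lambda_k=p_k',\qquad c_k=\frac{p_k''}{\lambda_k^2},\qquad \gamma_{kj}=\frac{\lambda_j}{\lambda_k-\lambda_j},\\
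&\rho_k(v)=\partial_k\Bigl(\frac{v_k}{p_k'}\Bigr)=\Bigl(\frac{\varphi_k}{p_k'}\Bigr)'-c_kw_k .
\end{aligned}
\]
The $\gamma_{kj}$, $j\neq k$, are finite for generic $p$. Let $T_k=\rho_k(\W)$. Each element of $T_k$ is a sum of at most $N$ functions, each depending on $x_k$ and on at most $r$ parents of $k$.

Let $\Lambda_k\psi$ be the sum of $\psi/\lambda_k$ over the $d$ values of $x_k$. By Lagrange interpolation, $\Lambda_k\psi=0$ if and only if $\psi$ has degree at most $d-2$ in $x_k$. Now $\Lambda_k\rho_k(v)$ is the sum of the residues of $v_k/p_k^2$ in $x_k$, which is zero. Hence
\begin{equation}\label{EJ}
\Lambda_kT_k=0 .
\end{equation}
In the same way $\Lambda_kc_k=0$.

The map $v_k\mapsto\rho_k(v)$ is injective when $p_k$ is a multiple of $x^d-x$, and hence for generic $p$. Indeed, for $p_k=x^d-x$ we have $c_k=\frac{d}{d-1}x_k^{d-2}$, so $\rho_k=0$ forces $w_k=0$. At the nonzero roots,
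\[ (x^a/p_k')'=\frac{a-d}{d-1}\,x^{a-1}. \]
Since $\varphi_k(0)=0$, it follows that $\varphi_k$ is a multiple of $x^d$. Then $\varphi_k(1)=0$ gives $\varphi_k=0$.

Consider the curve $p+tv+t^2u$ with $v,u\in\W$, and write $\rho_k=\rho_k(v)$. The $j$th coordinate of an equilibrium has velocity $-v_j/\lambda_j$. Expanding to second order, the $k$th diagonal entry of the Jacobian equals
\[ \lambda_k\bigl(1+t\rho_k+t^2(\rho_k(u)+B_k)\bigr)+O(t^3), \]
where
\begin{equation}\label{B}
\begin{aligned}
B_k={}&\Bigl(\frac{p_k'''}{2\lambda_k^3}-\frac{c_k^2}{2}\Bigr)v_k^2
+\Bigl(\frac{c_k\varphi_k'}{\lambda_k}-\frac{\varphi_k''}{\lambda_k^2}\Bigr)v_k\\
&+c_k\sum_{j\in\pa(k)}\frac{v_j\,\partial_jw_k}{\lambda_j}.
\end{aligned}
\end{equation}
Put $\sigma_{kj}=(\partial_jw_k)(\partial_kw_j)/(\lambda_k\lambda_j)$. By the second-order perturbation formula for simple eigenvalues, the $k$th eigenvalue is $\lambda_k(1+t\rho_k+t^2\beta_k)+O(t^3)$ with
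\[ \beta_k=\rho_k(u)+B_k+\sum_{j\ne k}\gamma_{kj}\sigma_{kj}. \]
In particular, by Lemma \ref{lem:S}, $\Phi$ is an immersion on $\W$ near a generic $p$. Since $\Phi$ is constant on $\GG$-orbits, this gives
\begin{equation}\label{dim}
\dim Y=\dim\W=n(d-1)+|G| .
\end{equation}

\subsection{Lines in the variety of pole data}

\begin{Definition}[Straight direction]
A vector $v\in\W$ is \emph{straight} at $f$ if the derivative of $\log\chi_q(0)$ along $v$ does not depend on $q$, and $\Phi(f+tv+t^2u)$ has no term in $t^2$ for some $u\in\W$.
\end{Definition}

Let $E_kf$ be the vector field whose $k$th component is $f_k$ and whose other components are zero. The system $f+tE_kf$ has the same equilibria as $f$, and one row of each Jacobian is multiplied by $1+t$. So its pole data is affine in $t$, and $E_kf$ is straight.

At a generic $p\in P$, evaluate the $t^2$ coefficient of each characteristic polynomial at $s=\lambda_1,\ldots,\lambda_n$. This shows that $v$ is straight if and only if, on $S$ and for some $u\in\W$,
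\begin{align}
&\textstyle\sum_k\rho_k\ \text{ is constant},\label{S1}\\
&\textstyle\rho_k(u)+B_k+\sum_{j\ne k}\gamma_{kj}(\sigma_{kj}-\rho_k\rho_j)=0\quad\forall k.\label{S2}
\end{align}

\begin{Lemma}\label{lem:straight}
For generic $p\in P$ and all $f\in\W$ near $p$, every straight direction at $f$ is a multiple of some $E_kf$.
\end{Lemma}
\begin{pf}
Let $v\neq0$ be straight at a generic $p$, and let $J=\{k\mid v_k\ne0\}$.

\textbf{Step 1: $|J|\le2\Delta+1$.}
Assume that for some fixed $J$ with $|J|\ge2\Delta+2$, such a $v$ exists for generic $p$. By \cite{HS}, a graph of degree at most $\Delta$ can be partitioned into any given number, greater than $\Delta$, of independent sets whose sizes differ by at most one. Using $\lfloor|J|/2\rfloor$ sets, we split $J$ into classes of two or three pairwise non-adjacent nodes. Each node outside $J$ forms a class of its own.

Choose numbers $a_k>0$ which are equal exactly within classes. As $\varepsilon\to0$, take generic systems
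\[ p_k=a_k(1+\varepsilon k)(x_k^d-x_k)+o(\varepsilon). \]
Let $R_{kj}$ be the indicator of the event that $x_k$ and $x_j$ are both zero or both nonzero. Then $\varepsilon\gamma_{kj}$ tends to $R_{kj}/(k-j)$ if $k$ and $j$ are in one class, and to $0$ otherwise.

Normalize $\|v\|=1$. Along a subsequence, $v\to v^*$ and $v_k/\|v_k\|\to\hat v_k\ne0$ for all $k\in J$. Write $\rho_k^*$ and $\hat\rho_k$ for the corresponding elements of $T_k$ at the limit system. Choose $j$ with $v_j^*\ne0$, and another node $k$ of its class.

Multiply the $k$th equation \eqref{S2} by $\varepsilon/\|v_k\|$. The functions $B_k$, $\sigma_{kl}$ and $\rho_k\rho_l$ are $O(\|v_k\|)$, and $\sigma_{kl}=0$ within a class. The restriction of $T_k$ to $S$ varies continuously, since its dimension does not drop at the limit. We obtain
\[ \hat\rho_k\sum_{l}\frac{R_{kl}\,\rho_l^*}{k-l}=\tilde\rho\quad\text{for some }\tilde\rho\in T_k, \]
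where $l$ runs over the other members of the class. The difference of the two sides is short, so the identity holds on all of $\Omega$.

The right side does not depend on these $x_l$, and we can choose them so that all $R_{kl}$ vanish. Hence $\tilde\rho=0$. If the class has a third member $l$, then neither $\hat\rho_k$ nor $\rho_j^*$ depends on $x_l$, and we choose $x_l$ with $R_{kl}=0$. It follows that $\hat\rho_k\rho_j^*=0$ whenever $x_k\ne0$ and $x_j\ne0$.

By \eqref{EJ}, we can fix a nonzero value of $x_k$ for which $\hat\rho_k$ is not identically zero. We do the same for $x_j$ and $\rho_j^*$. Since $j$ and $k$ are not adjacent, this leaves two nonzero polynomials of degree at most $r$ in the other variables. Their product has degree at most $2r<d$, so it cannot vanish on the grid. This is a contradiction.

\textbf{Step 2: each $v_k$ is a multiple of $p_k$.}
By Step 1 and Lemma \ref{lem:S}, \eqref{S1} holds on $\Omega$.

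Let $d\ge4$, so that $r<d-2$. Generically $c_k$ has degree exactly $d-2$. The coefficient of $x_k^{d-2}$ in \eqref{S1} then gives $w_k=0$. So each $\rho_k$ depends on $x_k$ only, and by \eqref{S1} it is constant. Since $\rho_k(E_kp)=1$, the claim follows from injectivity.

Let $d=3$. Then $r=1$, and we write $w_k=\sum_lw_{kl}x_l$. By \eqref{EJ}, every $T_k$ lies in the span $\mathcal A$ of the squarefree monomials of degree at most two. Since $\gamma_{kl}+\gamma_{lk}=-1$, the $t^2$ coefficient of the logarithm of the determinant is $\sum_k\rho_k(u)+H(v)$, where
\[ H(v)=\sum_k\bigl(B_k-\tfrac12\rho_k^2\bigr)-\sum_{k<l}\sigma_{kl}. \]
Straightness makes this coefficient constant on $S$. For $k\notin J$, \eqref{S2} gives $\rho_k(u)=0$. Each $k\in J$ contributes at most $3N^2$ functions of at most three variables. So Lemma \ref{lem:S} applies, and $H(v)\in\mathcal A$ on $\Omega$.

Adding $\alpha p_k$ to $v_k$ preserves \eqref{S1} and changes $H(v)$ by $-\alpha\rho_k-\alpha^2/2\in\mathcal A$. Suppose that the claim fails for generic $p$. Then we may normalize so that $\varphi_k=\theta_k(x_k^2-x_k)$ and $\|v\|=1$, and let all $p_k$ tend to $x_k^3-x_k$. A limit $v\ne0$ still satisfies \eqref{S1} on $\Omega$ and $H(v)\in\mathcal A$. At the limit,
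\[
\begin{gathered}
c_k=\tfrac32x_k,\qquad 1/\lambda_k=\tfrac32x_k^2-1,\\
\rho_k=\theta_k(1-\tfrac12x_k)-\tfrac32x_kw_k .
\end{gathered}
\]
So \eqref{S1} gives $\theta_k=0$ and $w_{kl}=-w_{lk}$. Substituting in \eqref{B}, and using $\sum_kc_kw_{kl}=-\frac32w_l$, we get
\[
\begin{aligned}
H(v)={}&-\sum_k\bigl(\tfrac32+\tfrac98x_k^2\bigr)w_k^2\\
&+\sum_{k<l}w_{kl}^2\bigl(1-\tfrac32x_k^2\bigr)\bigl(1-\tfrac32x_l^2\bigr).
\end{aligned}
\]
For distinct $k,l,m$, the coefficient of $x_k^2x_lx_m$ is $-\frac94w_{kl}w_{km}$. The coefficient of $x_k^2$ is $-3\sum_lw_{kl}^2$. Both vanish, so $w_k=0$ for all $k$. This contradicts $v\ne0$.

\textbf{Step 3: $|J|=1$.}
Write $v_j=\alpha_jp_j$ and take $k\in J$. Now $B_k=0$ and $\sigma_{kj}=0$, so \eqref{S2} gives $\sum_{j\ne k}\alpha_j\gamma_{kj}\in T_k$. This holds on $S$, and hence on $\Omega$. Applying $\Lambda_k$ yields
\[ \sum_{j\ne k}\alpha_j\sum_{x_k}\frac1{\lambda_k(x_k)-\lambda_j(x_j)}=0 . \]
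The $j$th inner sum depends on $x_j$ only. It is not constant for generic $p$, because $\lambda_j(0)$ and $\lambda_j(1)$ can be varied independently. So $\alpha_j=0$ for all $j\ne k$.

\textbf{Step 4: passage to nearby systems.}
We claim that the solutions $E_kp$ are nondegenerate. That is, every solution $v'$ of the linearization of \eqref{S1}--\eqref{S2} at $v=E_kp$ is a multiple of $E_kp$.

For $l\ne k$ put $\rho=\rho_l(v')$. The $l$th linearized equation says that $\gamma_{lk}\rho=\tilde\rho$ for some $\tilde\rho=\psi(x_l)-c_lw$ in $T_l$. Again this holds on $\Omega$. It can be written as
\begin{equation}\label{red}
\lambda_k(\rho+\tilde\rho)=\lambda_l\tilde\rho .
\end{equation}
Generically $\sum_{x_l}c_l\ne0$ and $\sum_{x_k}\lambda_k^{-2}\ne0$. The first inequality holds for $x^d-1$ after an affine substitution, and the second for $x^d-x$.

Applying $\Lambda_l$ to \eqref{red} gives $\sum_{x_l}\tilde\rho=0$, so $w=0$. Next, $\rho+\tilde\rho=\lambda_l\psi/\lambda_k$ has degree at most $r\le d-2$ in $x_k$. Applying $\Lambda_k$ gives $\psi=0$. Hence $\rho=0$ and $v'_l=0$. By \eqref{S1}, $\rho_k(v')$ is constant, which proves the claim.

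Since $\Phi$ is an immersion near $p$, the straight directions at $f$ are cut out in the projective space of $\W$ by equations which are holomorphic in $f$. By compactness, for $f$ near $p$ all solutions are close to the points $E_kp$. By the claim and the implicit function theorem, at most one is close to each of them. That one is $E_kf$.
\end{pf}

For $\chi\in Y$, let $L(\chi)$ be the set of $\eta\in\CC^{nK}$ such that $\chi+\CC\eta\subseteq Y$ and $\eta_q(0)=\chi_q(0)$ for all $q$. Let $\epsilon(\chi)$ be the derivative of $\chi$ at $t=1$ when all poles are multiplied by $t$.

\begin{Proposition}\label{prop:lines}
There is a dense Zariski open set $Y^\circ\subseteq Y$ on which $L(\chi)$ consists of exactly $n$ vectors. They are linearly independent, and their sum is $\epsilon(\chi)$.
\end{Proposition}
\begin{pf}
Take $f$ as in Lemma \ref{lem:straight} such that $\chi=\Phi(f)$ is a smooth point of $Y$. By \eqref{dim}, such points $\chi$ are Zariski dense in $Y$, and $\Phi$ is a local biholomorphism from $\W$ to $Y$ at $f$. So for $\eta\in L(\chi)$, the line $\chi+t\eta$ lifts to a curve through $f$. Its velocity is straight, and the condition $\eta_q(0)=\chi_q(0)$ makes it equal to some $E_kf$. Thus $L(\chi)$ consists of the images of the $E_kf$ under the differential of $\Phi$. The $E_kf$ are independent and sum to $f$.
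\end{pf}

\begin{pf}[Proof of Theorem \ref{th:min}]
It is enough to treat a generic point $(f,e)$ of $X^K_G$, because a proper algebraic subset of $X^K_G$ projects into a proper algebraic subset of $\V_G$. Then $\chi=\Phi(f,e)$ is generic in $Y$. By Lemma \ref{lem:irr} the $e'_q$ are distinct, and they are simple. So $(g,e')$ lies in an irreducible component $X'$ of $X^K_{G'}$.

There are finitely many pairs $(G',X')$. Each $X'$ is $\GG$-invariant, so by \eqref{dim}
\[ \dim\Phi(X')\le n(d-1)+|G'|\le\dim Y . \]
If the closure of $\Phi(X')$ differs from $Y$, then it misses a generic point of $Y$. Hence this closure is $Y$, and $|G'|=|G|$.

For $\mu\in(\CC^*)^n$, let $\Psi(\mu)$ and $\Psi'(\mu)$ be the pole data of $\mathrm{diag}(\mu)f$ and $\mathrm{diag}(\mu)g$. Both maps are affine in each $\mu_i$. Both take values in $Y$, since the connected group $(\CC^*)^n$ preserves $X'$.

Let $\mu$ be near $\mathbf 1=(1,\ldots,1)$, so that $\Psi'(\mu)\in Y^\circ$. The $n$ vectors $\mu_i\partial_i\Psi'(\mu)$ belong to $L(\Psi'(\mu))$, and their sum is $\epsilon(\Psi'(\mu))$. By Proposition \ref{prop:lines}, they list each element of this set exactly once. The same holds for $\Psi$.

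Renumber the nodes of $g$ so that $\partial_i\Psi(\mathbf 1)=\partial_i\Psi'(\mathbf 1)$ for all $i$. If $\mu$ is near $\mathbf 1$ and $\Psi(\mu)=\Psi'(\mu)$, then by continuity $\partial_i\Psi(\mu)=\partial_i\Psi'(\mu)$ for all $i$. So the two maps agree on all coordinate lines through $\mu$. Changing one coordinate at a time gives $\Psi=\Psi'$. The principal minors of the Jacobians are, up to sign, the coefficients of these polynomials in $\mu$. Hence they agree.

In particular, the minors of orders one and two give
\[ \partial_jf_i(e_1)\,\partial_if_j(e_1)=\partial_jg_i(e'_1)\,\partial_ig_j(e'_1). \]
If $G$ is reciprocal, the left side is generically nonzero for every edge of $G$. Then $G\subseteq G'$, and equality of sizes gives $G'=G$.
\end{pf}

\section{Uniqueness of minimal realizations}\label{s:uniq}

Principal minors are invariant under transposition, so they do not show the direction of an edge. Nor do they locate the equilibria. The next theorem removes these ambiguities. Put $\delta=d(d-1)^{\Delta+1}$.

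\begin{Theorem}[Uniqueness]\label{th:uniq}
Let $K_0\le K\le d^n$, and assume that
\begin{equation}\label{large}
n>(\Delta+1)^{\delta+1},\qquad K\ge\binom{\delta+\Delta+1}{\Delta+1}.
\end{equation}
For generic $f\in\V_G$ and any $K$ distinct equilibria of $f$, every realization $g\in\V_{G'}$ of their pole data with $|G'|\le|G|$ is isomorphic to $f$, and $G'$ is isomorphic to $G$. If the two systems and their chosen equilibria are real, then so is the isomorphism.
\end{Theorem}

For fixed $d$ and $\Delta$ and all large $n$, \eqref{large} follows from $K\ge K_0$. So $O(\log n)$ modes suffice.

The proof turns each equation of $g$ into a polynomial relation between the coordinates of the equilibria of $f$. This relation extends first to all equilibria, and then to a curve through them.

\begin{Lemma}\label{lem:up}
Let $\mathcal F$ be a fixed space of polynomials with $\dim\mathcal F\le K$. For generic $(f,e)\in X^K_G$, every $F\in\mathcal F$ which vanishes at $e_1,\ldots,e_K$ vanishes at all equilibria of $f$.
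\end{Lemma}
\begin{pf}
Let $k\le K$ be the maximal rank of the evaluation of $\mathcal F$ at all equilibria, over systems whose equilibria are simple. Some $K$ equilibria of some system attain this rank. By Lemma \ref{lem:irr}, a generic point of $X^K_G$ attains it. There the two evaluation maps have the same kernel.
\end{pf}

For a node $m$, let $C_m=\{x\mid f_l(x)=0\ \forall l\ne m\}$. This is a curve through all equilibria.

\begin{Lemma}\label{lem:curve}
For generic $f\in\V_G$, each $C_m$ is irreducible and has the following property. Let $j\ne m$, let $\tilde p$ be any polynomial of degree $d$, and let $z$ be a rational function on $C_m$ with $\tilde p'(z)=p_j'(x_j)$. Then $z=sx_j+b$ for constants $s\ne0$ and $b$.
\end{Lemma}
\begin{pf}
\textbf{Irreducibility.}
Simple equilibria are smooth points of $C_m$, at which it meets $\{f_m=0\}$ transversally. There are no intersections at infinity. By B\'ezout's theorem, each component of $C_m$ therefore contains at least $d$ equilibria. Since $X^2_G$ is irreducible, generically either all pairs of equilibria lie on a common component, or none do. So all do, and $C_m$ is irreducible.

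\textbf{Critical values of $x_j$.}
Let $M$ be the minor of $Df$ without row $m$ and column $j$. Let $Z$ be the set of values of $x_j$ on $C_m\cap\{M=0\}$. We claim that generically
\begin{enumerate}
\item[(a)] $x_j:C_m\to\CC$ is proper, and
\item[(b)] $p_j'$ is injective on $Z$, and $p_j'(Z)$ contains no critical value of $p_j'$.
\end{enumerate}
It suffices to prove this near one system $f^*$.

Choose a tree of shortest directed paths from $m$, and let $\pi(l)$ be the parent of $l$ in this tree. Let $f_m^*=x_m^d$ and
\[
\begin{aligned}
f_l^*&=x_l^d+x_{\pi(l)}^r\qquad(l\ne j,m),\\
f_j^*&=p_j^*(x_j)+x_{\pi(j)}^r,\qquad p_j^*(x)=(x-2)^d-1 .
\end{aligned}
\]
For $f^*$, the expansion of $M$ has a single nonzero term. Rows $l$ on the path from $m$ to $j$ use column $\pi(l)$, and the other rows use column $l$. So $M$ is a nonzero multiple of a monomial in the $x_l$, $l\ne j$.

Suppose that such an $x_l$ vanishes at a point of $C_m$. If $l$ descends from $j$ in the tree, then $x_j=0$. Otherwise $x_{\pi(j)}=0$, so $p_j^*(x_j)=0$. Hence $Z$ lies in
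\[ Z^*=\{0\}\cup\{2+\zeta\mid\zeta^d=1\}. \]
The derivative $d(x-2)^{d-1}$ takes distinct nonzero values on $Z^*$, and its only critical value is $0$. So (b) holds for $f$ near $f^*$, provided that $Z$ stays near $Z^*$.

To see that it does, give $x_l$ the weight $\nu_l=(r/d)^{\mathrm{dist}(m,l)}$ and put $R(x)=\max_l|x_l|^{1/\nu_l}$. For every $f\in\V_G$ and $l\ne m$, the weighted degree of $f_l$ is $d\nu_l$. Let $f\to f^*$, and let $x\in C_m$ satisfy $R(x)\to\infty$. Along a subsequence, $x_l/R(x)^{\nu_l}\to\xi_l$, where $\xi\ne0$ and
\[ \xi_l^d+\xi_{\pi(l)}^r=0\qquad(l\ne m). \]
These equations force all $\xi_l$ to be nonzero. The correspondingly rescaled minor $M$ tends to the above monomial at $\xi$, which is nonzero.

Therefore, uniformly for $f$ near $f^*$, on $C_m$ outside a fixed ball we have $M\ne0$ and $|x_j|\ge\kappa R(x)^{\nu_j}$ for some $\kappa>0$. This gives (a). Compactness of the ball shows that $Z$ stays near $Z^*$, which gives (b).

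\textbf{The function $z$.}
The image of $(x_j,z)$ is dense in an irreducible component $\Gamma$ of the plane curve $\tilde p'(z)=p_j'(x)$. The leading form of the equation of $\Gamma$ divides a form $\tilde az^{d-1}-ax^{d-1}$ with $a\tilde a\ne0$. So $\Gamma$ is finite of the same degree $k$ over both axes. By (a), the normalization of $C_m$ maps onto that of $\Gamma$. Hence all branch points of the latter over the $x$-axis lie in $Z$.

Suppose that $k>1$. Since $\CC$ is simply connected, there is ramification at some point $(x_0,z_0)$, and $x_0\in Z$. By (b), the equation $p_j'(x)=p_j'(x_0)$ has simple roots. So $\Gamma$ has $k$ distinct points $(x,z_0)$. At each of them it is smooth, and
\[ dx/dz=\tilde p''(z_0)/p_j''(x). \]
This derivative vanishes at $x_0$, hence at all $k$ points. We have found $k$ elements of $Z$ with the same value of $p_j'$, contrary to (b). So $k=1$, and $\Gamma$ is a line parallel to neither axis.
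\end{pf}

\begin{pf}[Proof of Theorem \ref{th:uniq}]
We keep the notation and the numbering from the proof of Theorem \ref{th:min}. Write $g_i=\tilde p_i+\tilde W_i$, let $\pa'(i)$ denote the parents in $G'$, and put $I_i=\{i\}\cup\pa'(i)$. The diagonal entries of the Jacobians agree:
\begin{equation}\label{diag}
\tilde p_j'(e'_{q,j})=p_j'(e_{q,j})\quad\text{for all }q,j .
\end{equation}

\textbf{Step 1: a genericity property of $g$.}
Consider the following property of $(g,e_1')$.
\begin{itemize}
\item[$(\ast)$] For all $i$ we have $\tilde p_i''(e'_{1,i})\ne0$, and $z=(e'_{1,j})_{j\in I_i}$ is the only solution of $g_i(z)=0$ and $\tilde p_j'(z_j)=\tilde p_j'(e'_{1,j})$, $j\in I_i$.
\end{itemize}
It holds generically on $X^1_{G'}$. Indeed, the last equations leave finitely many $z$, which do not depend on $\tilde W_i$. If $z$ differs from $e'_1$ at a parent of $i$, then a generic linear part of $\tilde W_i$ makes $g_i(z)\ne g_i(e'_1)$. If it differs only at $i$, we need $\tilde p_i(z_i)\ne\tilde p_i(e'_{1,i})$. This is generic, as $\tilde p_i=x^d+\mathrm{const}$ and $e'_{1,i}=1$ show.

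The subset of $X'$ where $(\ast)$ fails is thus $\GG$-invariant and of dimension less than $\dim X'=\dim Y+2n$. Its image under $\Phi$ has dimension less than $\dim Y$. Since $\chi$ is generic, $(\ast)$ holds for our $g$.

\textbf{Step 2: extension of an equation to a curve.}
Fix $i$ with $|\pa'(i)|\le\Delta$. Define
\[ F(x)=\prod_zg_i(z), \]
where $z=(z_j)_{j\in I_i}$ runs over all tuples of roots of $\tilde p_j'(z_j)=p_j'(x_j)$, counted with multiplicity. By symmetry, $F$ is a polynomial in the $x_j$, $j\in I_i$. Since $|z_j|=O(1+|x_j|)$, its degree is at most $\delta$.

By \eqref{diag}, $F$ vanishes at $e_1,\ldots,e_K$. Apply Lemma \ref{lem:up} to the finitely many spaces of polynomials of degree at most $\delta$ in at most $\Delta+1$ given variables. By \eqref{large}, $F$ vanishes at all equilibria.

Reduce $F$ by using $f_l=0$ to replace $x_l^d$ by terms of lower degree in $x_l$ and $x_{\pa(l)}$. The $d^n$ monomials with all exponents less than $d$ span the functions on the $d^n$ equilibria, so they are independent there. Hence the remainder is zero.

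Each replacement lowers the degree. So the reduction uses only equations of nodes within $\delta$ steps upstream of $I_i$. There are at most $(\Delta+1)^{\delta+1}$ such nodes, and by \eqref{large} some node $m$ is not among them. Then $F$ vanishes on $C_m$.

\textbf{Step 3: identification of the equation.}
By $(\ast)$, exactly one factor of $F$ vanishes at $e_1$, and its tuple $z(x)$ is holomorphic near $e_1$. So on $C_m$ near $e_1$, this is the only tuple with $g_i(z(x))\equiv0$. It is therefore invariant under analytic continuation along the irreducible curve $C_m$. Being algebraic, its entries are rational functions on $C_m$.

Lemma \ref{lem:curve} gives $z_j=s_jx_j+b_j$ for $j\in I_i$. At $e_1$ we find
\begin{equation}\label{sb}
s_j=\frac{p_j''(e_{1,j})}{\tilde p_j''(e'_{1,j})},\qquad b_j=e'_{1,j}-s_je_{1,j}.
\end{equation}
In particular, these constants do not depend on $i$.

The polynomial $g_i(z(x))-s_if_i(x)$ vanishes at all equilibria. Its derivative in $x_i$ is zero, so its degree is at most $r<d$. Hence it is the zero polynomial:
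\begin{equation}\label{conj}
g_i(z(x))=s_if_i(x).
\end{equation}
Since the generic $f_i$ depends on all parents of $i$, we get $\pa(i)\subseteq\pa'(i)$.

\textbf{Step 4: counting.}
Every node $i$ now satisfies $\pa(i)\subseteq\pa'(i)$ or $|\pa'(i)|>\Delta\ge|\pa(i)|$. Since $|G'|\le|G|$, it follows that $\pa'(i)=\pa(i)$ for all $i$. So $G'=G$, and \eqref{conj} holds for every $i$. For real data, the constants \eqref{sb} are real.
\end{pf}

\section{Identification from one output trajectory}\label{s:id}

Proposition \ref{prop:pwl} and the two theorems yield the following.

\begin{Corollary}\label{cor}
Let $G$ be strongly connected and of degree at most $\Delta$. For almost every real $f\in\V_G$ the following holds. Let $h$ be any differentiable output map, and let $y$ be an output trajectory of a PWL approximation of $(f,h)$ which excites $K\ge K_0$ modes. Assume that $y$ is also an output trajectory of a PWL approximation of $(g,h')$, where $g\in\V_{G'}$ and $|G'|\le|G|$.
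\begin{enumerate}
\item If $G$ is reciprocal, then $G'$ is isomorphic to $G$.
\item If \eqref{large} holds, then $G'$ is isomorphic to $G$ and $g$ is isomorphic to $f$.
\end{enumerate}
\end{Corollary}

\begin{Example}
For $d=3$ and $r=1$, the class \eqref{sys} consists of linearly coupled cubic units, such as Schl\"ogl or Nagumo units. Every real system on $G$ close to $\dot x_i=x_i-x_i^3$ has $2^n$ stable equilibria. For fixed $\Delta$ and large $n$, almost every such system is the unique minimal realization, up to isomorphism, of its poles at any $K_0=O(\Delta^3\log n)$ of these stable states. The theorems themselves do not require weak coupling.
\end{Example}

\begin{Remark}[Role of the assumptions]
Some restriction on $G'$ is necessary in Theorem \ref{th:uniq}. Let $K<n$ and let $G'$ be the complete network. Then $\dim\V_{G'}-nK>2n$. So infinitely many non-isomorphic complex systems on $G'$ realize the pole data of $f$.

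The same count on $G$ shows that uniqueness requires $K\ge d-1+|G|/n$. Hence $K$ must grow at least like $\Delta^r$ if all nodes have $\Delta$ parents.
\end{Remark}

\section{Conclusions}

For generic systems \eqref{sys} with $2r<d$ on large strongly connected networks of bounded degree, the poles of logarithmically many modes have a unique minimal realization up to isomorphism, namely the true system. For this class, network reconstruction through PWL identification is thus well posed in the sense of uniqueness, even with one unknown sensor. We do not know whether the factor $\log n$, the condition $2r<d$ or the lower bound on $n$ in \eqref{large} is necessary. Efficient computation of the minimal realization and its sensitivity to noise remain open.

\end{document}
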